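\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\Pb}{\boldsymbol{\Pi}_{\mathbf{b}}}
\newcommand{\aT}{\mathbf{a}_{\mathrm{T}}}

\title{\LARGE \bf
A Shorter Convergence Proof for Bearing-Angle Target Tracking:\\
a Point-Mass Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the convergence theorem of Jacinto and Cunha for an
adaptive controller that follows a uniformly accelerating sphere of unknown
radius. We first write the bearing-angle dynamics as the motion of a point
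mass, with an autonomous closed loop. A single energy identity then shows
that every limiting motion has constant position, and hence zero velocity.
For any finite reference distance and positive definite adaptation gains,
this proves convergence on an explicit compact neighborhood of the
zero-error state, even if the velocity gain is only positive semidefinite.
The proof uses neither Barbalat's lemma nor a second derivative of the
Lyapunov function. Limiting values of the parameters are discussed
separately.
\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}
A camera observing a sphere measures the direction of its center and the
angle that it subtends. Ning et al.\ \cite{ning} used such bearing-angle
pairs to estimate the motion of a target of unknown size. Jacinto and Cunha
\cite{jc} used them directly for feedback, in an adaptive controller for a
multirotor. Their main result \cite[Theorem~1]{jc} states that the bearing,
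distance and velocity errors converge to zero from some compact set of
initial conditions.

The proof in \cite{jc}, which is the only one we know of, builds three nested
Lyapunov functions by backstepping and treats the error system as
non-autonomous. It therefore has to bound the second derivative of the last
function, deduce uniform continuity of the first derivative, and apply
Barbalat's lemma. Convergence of the bearing is then concluded with a
reference to \cite{bhat}, and the compact set is left unspecified.

The other classical route to convergence in adaptive control is the
limit-point argument of Barbashin, Krasovskii and LaSalle \cite{lasalle}; see
\cite{kc} for a comparison of the two. It applies to autonomous systems, and
is familiar from set-point control of manipulators \cite{tomei}. Adaptive laws
driven by the deviation from a reference velocity also come from that field
\cite{sl}, as do schemes driven by reference dynamics instead of a reference
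trajectory \cite{kod}.

The contribution of this note is to recognize the tracking problem as an
autonomous set-point problem of this kind, and to shorten the proof
accordingly. The two image features combine into one position vector whose
derivative is exactly the velocity state. Only the dissipation of the
position error is then needed, because a point that stays in place has no
velocity. The Lyapunov function is the last one of \cite{jc}, and the
limit-point argument is the classical one; neither is new. Both are worked
out in full, and the only facts taken as known are existence, continuation and
continuous dependence for smooth differential equations.

For a finite reference distance, the shorter argument also gives more. It
exhibits the compact set, and it keeps the state away from the singularity of
the feedback. It covers every velocity gain $\vect{K}_3\succeq\vect{0}$, as the
statement in \cite{jc} requires, whereas the Barbalat step there controls the
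velocity error only when $\vect{K}_3\succ\vect{0}$.

Section~\ref{sec:preliminaries} fixes the notation, and
Section~\ref{sec:problem} recalls the model and the controller.
Section~\ref{sec:analysis} contains the theorem and its entire proof.
Section~\ref{sec:limiting}, on which that proof does not depend, discusses a
singular adaptation gain and an infinite reference distance.
Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}
\label{sec:preliminaries}
We keep the notation of \cite{jc}. For $\vect{b}$ in the unit sphere
$\mathbb{S}^2$, the matrix $\Pb:=\vect{I}_3-\vect{b}\vect{b}^\top$ is symmetric
and idempotent, with $\Pb\vect{b}=\vect{0}$. Norms are Euclidean, gain matrices
are symmetric, and $D$ denotes the Jacobian. A \emph{limit point} of a
trajectory $\vect{z}(t)$ is a limit of $\vect{z}(t_n)$ with $t_n\to\infty$. If
the trajectory stays in a compact set, then a continuous function that
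vanishes at all its limit points tends to zero along it.

\section{PROBLEM STATEMENT}
\label{sec:problem}
This section recalls the closed loop of \cite[Theorem~1]{jc}. As in that
theorem, the measurements are exact and the input is the acceleration of the
vehicle.

\subsection{System Dynamics}
The target has constant radius $r>0$ and constant acceleration $\aT$, both
unknown. Let $\vect{b}\in\mathbb{S}^2$ be its bearing, $x$ the sine of half the
angle that it subtends, and $\vect{w}\in\mathbb{R}^3$ its relative velocity
divided by $r$. With vehicle acceleration $\vect{u}$, the model is
\begin{equation}
\dot{\vect{b}}=x\Pb\vect{w},\quad
\dot x=-x^2\vect{b}^\top\vect{w},\quad
r\dot{\vect{w}}=\aT-\vect{u}.
\label{eqn:model}
\end{equation}
The distance to the center of the target is $r/x$. The equations make sense
for all $x>0$, and the vehicle is outside the target when $x<1$.

\subsection{Control Law}
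Fix references $\vect{b}^\ast\in\mathbb{S}^2$ and $x^\ast\in(0,1)$, and gains
$k_1,k_2,k_r>0$, $\vect{K}_3\succeq\vect{0}$ and $\vect{K}_\rho\succ\vect{0}$. The
tracking errors are
\[
\bdel_1:=\vect{b}-\vect{b}^\ast,\quad
\delta_2:=x-x^\ast,\quad
\bdel_3:=\vect{w}-\vect{w}_d,
\]
where the desired velocity $\vect{w}_d$, and an auxiliary vector $\vect{g}$,
are given by
\begin{align}
\vect{w}_d&:=\frac{k_1}{x}\Pb\vect{b}^\ast+\frac{k_2}{x^2}\delta_2\vect{b},
\label{eqn:wd}\\
\vect{g}&:=-x\Pb\vect{b}^\ast-x^2\delta_2\vect{b}.
\label{eqn:g}
\end{align}
The controller keeps estimates $\hat r$ of $r$ and $\hat{\brho}$ of
$\brho:=\aT/r$, with errors $\tilde r:=r-\hat r$ and
$\tilde{\brho}:=\brho-\hat{\brho}$. It reads
\begin{equation}
\begin{aligned}
\vect{u}&=\hat r\,\vect{u}_0, &
\vect{u}_0&=\hat{\brho}-\dot{\vect{w}}_d+\vect{g}+\vect{K}_3\bdel_3,\\
\dot{\hat r}&=k_r\bdel_3^\top\vect{u}_0, &
\dot{\hat{\brho}}&=\vect{K}_\rho\bdel_3 .
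\end{aligned}
\label{eqn:control}
\end{equation}

\begin{problem}
\label{problem:tracking}
Find a compact set of initial conditions, with nonempty interior, from which
the closed loop \eqref{eqn:model}, \eqref{eqn:control} has a bounded input
$\vect{u}$ and errors $\bdel_1$, $\delta_2$, $\bdel_3$ that tend to zero.
\end{problem}

\section{STABILITY ANALYSIS}
\label{sec:analysis}
Consider the scaled relative position $\vect{q}:=\vect{b}/x$, with reference
$\vect{q}^\ast:=\vect{b}^\ast/x^\ast$. By \eqref{eqn:model},
$\dot{\vect{q}}=\Pb\vect{w}+\vect{b}\vect{b}^\top\vect{w}$, so the plant is a
point of mass $r$:
\begin{equation}
\dot{\vect{q}}=\vect{w},\qquad r\ddot{\vect{q}}=\aT-\vect{u}.
\label{eqn:mass}
\end{equation}
The quantities $x=1/\norm{\vect{q}}$, $\vect{b}=x\vect{q}$, $\vect{g}$ and
$\vect{w}_d$ are smooth functions of $\vect{q}\neq\vect{0}$, and
$\dot{\vect{w}}_d=D\vect{w}_d(\vect{q})\vect{w}$. Hence the closed loop is a
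smooth \emph{autonomous} system in the state
\[
\vect{z}:=(\vect{q},\vect{w},\hat r,\hat{\brho})\in
\mathcal{Z}:=(\mathbb{R}^3\setminus\{\vect{0}\})\times\mathbb{R}^7 .
\]

Consider the energy
\[
V:=\frac12\Big(\norm{\bdel_1}^2+\delta_2^2+\norm{\bdel_3}^2
+\frac{\tilde r^2}{k_r r}
+\tilde{\brho}^\top\vect{K}_\rho^{-1}\tilde{\brho}\Big).
\]
Since $\Pb\bdel_1=-\Pb\vect{b}^\ast$, its first two terms contribute
$\vect{g}^\top\vect{w}$ to $\dot V$. Since
$\vect{u}/r=\vect{u}_0-(\tilde r/r)\vect{u}_0$, we also have
\begin{equation}
\dot{\bdel}_3=-\vect{g}-\vect{K}_3\bdel_3+\vect{e},\qquad
\vect{e}:=\tilde{\brho}+\frac{\tilde r}{r}\vect{u}_0 .
\label{eqn:delta3}
\end{equation}
By the adaptation laws, the last two terms of $V$ contribute
$-\bdel_3^\top\vect{e}$. Thus $\vect{e}$ cancels, and
\begin{equation}
\begin{split}
\dot V&=\vect{g}^\top\vect{w}_d-\bdel_3^\top\vect{K}_3\bdel_3\\
&=-k_1\norm{\Pb\vect{b}^\ast}^2-k_2\delta_2^2-\bdel_3^\top\vect{K}_3\bdel_3 .
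\end{split}
\label{eqn:energy}
\end{equation}
In particular $\dot V\le0$, with equality only if $\vect{q}=\pm\vect{q}^\ast$.

\begin{theorem}
\label{thm:main}
Consider the closed loop \eqref{eqn:model}, \eqref{eqn:control} with
$x^\ast\in(0,1)$, $k_1,k_2,k_r>0$, $\vect{K}_\rho\succ\vect{0}$ and
$\vect{K}_3\succeq\vect{0}$.
\begin{enumerate}
\item[(i)] Every solution in $\mathcal{Z}$ exists for all $t\ge0$, has bounded
input and estimates, and satisfies $\Pb\bdel_1\to\vect{0}$, $\delta_2\to0$ and
$\bdel_3\to\vect{0}$.
\item[(ii)] If $V(\vect{z}(0))<2$, then also $\bdel_1\to\vect{0}$.
\item[(iii)] If $0<2c<\min\{x^\ast,1-x^\ast\}^2$, then
$\Omega_c:=\{V\le c\}$ is a compact neighborhood of the zero-error state
$(\vect{q}^\ast,\vect{0},r,\brho)$. Every solution starting in $\Omega_c$ keeps
$0<x<1$, and its errors $\bdel_1$, $\delta_2$ and $\bdel_3$ tend to zero.
\end{enumerate}
\end{theorem}

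\begin{proof}
As $V$ does not increase, $x$, $\bdel_3$, $\hat r$ and $\hat{\brho}$ are
bounded. Moreover,
\begin{equation}
\dot x=k_2(x^\ast-x)-x^2\vect{b}^\top\bdel_3
\label{eqn:xdot}
\end{equation}
is positive for small $x$, so $x$ is bounded away from zero. The solution
therefore stays in a compact subset of $\mathcal{Z}$. It exists for all
$t\ge0$, its input is bounded, and $V$ decreases to a limit $V_\infty$.

Let $\bar{\vect{z}}(s)$ be the solution starting at a limit point
$\lim_n\vect{z}(t_n)$. By continuous dependence,
$V(\bar{\vect{z}}(s))=\lim_nV(\vect{z}(t_n+s))=V_\infty$ for all $s\ge0$. By
\eqref{eqn:energy}, the position of this solution lies in
$\{\vect{q}^\ast,-\vect{q}^\ast\}$, so it is constant and its velocity is zero.
Thus every limit point has $\vect{q}=\pm\vect{q}^\ast$ and
$\vect{w}=\vect{0}=\vect{w}_d$, which proves (i).

At $\vect{q}=-\vect{q}^\ast$ we have $\norm{\bdel_1}=2$ and hence $V\ge2$, which
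proves (ii). Finally, $\Omega_c$ is forward invariant, and on it
$|x-x^\ast|\le\sqrt{2c}$ confines $x$ to a compact subinterval of $(0,1)$. So
$\Omega_c$ is compact. Since $V$ vanishes at the zero-error state and $0<c<2$,
(iii) follows.
\end{proof}

\begin{remark}
At a limit point $\vect{u}_0=\hat{\brho}$, and $\vect{u}=\aT$ by
\eqref{eqn:mass}. Hence $\hat r\hat{\brho}\to\aT$: the product of the
estimates recovers the acceleration of the target. The factors need not
approach their true values, because every state with $\vect{q}=\vect{q}^\ast$,
$\vect{w}=\vect{0}$ and $\hat r\hat{\brho}=\aT$ is an equilibrium.
\end{remark}

\section{LIMITING VALUES OF THE PARAMETERS}
\label{sec:limiting}
The notation of \cite{jc} admits two further cases, although the proof given
there applies to neither.

\subsection{Singular Adaptation Gain}
The gain is written $\vect{K}_\rho\succeq\vect{0}$ in \cite{jc}, but its
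inverse appears in the Lyapunov function. If $\vect{K}_\rho$ is singular,
restrict $\mathcal{Z}$ to the states with $\tilde{\brho}$ in the range of
$\vect{K}_\rho$. This set is invariant, because
$\dot{\tilde{\brho}}=-\vect{K}_\rho\bdel_3$. On it, \eqref{eqn:energy},
Theorem~\ref{thm:main} and its proof hold unchanged, with the pseudoinverse in
place of $\vect{K}_\rho^{-1}$.

\subsection{Infinite Reference Distance}
The value $x^\ast=0$ asks the vehicle to recede to infinity. In that case
\eqref{eqn:xdot} becomes
\begin{equation}
\tfrac{d}{dt}\norm{\vect{q}}=k_2\norm{\vect{q}}+\vect{b}^\top\bdel_3 .
\label{eqn:escape}
\end{equation}
If $\delta_2$ and $\bdel_3$ tend to zero, then $\norm{\vect{q}}$ grows
exponentially, whereas a bounded input in \eqref{eqn:mass} allows only
quadratic growth. So for $x^\ast=0$ this controller cannot achieve tracking
with a bounded input, as \cite[Problem~1]{jc} demands, from any initial
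condition.

If the bound on the input is waived, the errors still converge when
$\vect{K}_3\succ\vect{0}$, as we record for completeness. We make no such claim
when $x^\ast=0$ and $\vect{K}_3$ is singular.

\begin{proposition}
Let $x^\ast=0$, $k_1,k_2,k_r>0$ and $\vect{K}_3,\vect{K}_\rho\succ\vect{0}$. For
small $c>0$, the errors $\bdel_1$, $\delta_2$ and $\bdel_3$ tend to zero from
every point of the nonempty open set $\{V<c\}$.
\end{proposition}

\begin{proof}
Take $c\le1/2$. Identity \eqref{eqn:energy} still holds, so all the errors are
bounded, and by \eqref{eqn:escape} the solution exists for all $t\ge0$. Since
$\norm{\bdel_1}<1$, we have
$\norm{\Pb\vect{b}^\ast}^2\ge\frac34\norm{\bdel_1}^2$. Integrating
\eqref{eqn:energy} then gives $\bdel_1,x,\bdel_3\in L^2$.

Now $\vect{w}_d(\vect{q})$ is positively homogeneous of degree one, so
\[
\vect{u}_0=-\vect{h}(\vect{b})/x+O(1),\qquad
\vect{h}:=(D\vect{w}_d)\,\vect{w}_d .
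\]
As $\vect{w}_d(\lambda\vect{b}^\ast)=k_2\lambda\vect{b}^\ast$ for $\lambda>0$, we
have $\vect{h}(\vect{b}^\ast)=k_2^2\vect{b}^\ast$. Decrease $c$ so that
$\vect{h}(\vect{b})^\top\vect{b}^\ast\ge k_2^2/2$ on $\{V<c\}$. By
\eqref{eqn:control}, \eqref{eqn:delta3} and \eqref{eqn:xdot}, the bounded
function $\phi:=x\tilde r\,\bdel_3^\top\vect{b}^\ast$ satisfies
\[
\begin{split}
\dot\phi&=-\frac{\tilde r^2}{r}\vect{h}(\vect{b})^\top\vect{b}^\ast
+O\big(\norm{\bdel_3}^2+x\norm{\bdel_3}+x|\tilde r|\big)\\
&\le-\frac{k_2^2}{4r}\tilde r^2+C\big(x^2+\norm{\bdel_3}^2\big)
\end{split}
\]
for some constant $C$. Hence $\tilde r\in L^2$, and
$F:=V-\frac12\tilde{\brho}^\top\vect{K}_\rho^{-1}\tilde{\brho}\ge0$ is
integrable. Its derivative $\dot V+\tilde{\brho}^\top\bdel_3$ is bounded, so
$F^2$ has an integrable derivative. Thus $F$ has a limit, which must be zero.
\end{proof}

\section{CONCLUSION}
\label{sec:conclusion}
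Dividing the bearing by the apparent size turns the tracking model of
\cite{jc} into a point mass under autonomous feedback. For a finite reference
distance and positive definite adaptation gains, convergence then follows from
one energy identity and the fact that a constant position has zero velocity.
The argument gives an explicit compact set of initial conditions, allows any
positive semidefinite velocity gain, and identifies the limit of the product
of the estimates. Like the original theorem, it does not address the attitude
loop, the field-of-view constraints or measurement noise.

\begin{thebibliography}{9}

\bibitem{ning}
Z.~Ning, Y.~Zhang, J.~Li, Z.~Chen, and S.~Zhao, ``A bearing-angle approach for
unknown target motion analysis based on visual measurements,''
\emph{Int. J. Robotics Research}, vol.~43, no.~8, pp.~1228--1249, 2024.

\bibitem{jc}
M.~Jacinto and R.~Cunha, ``Vision-based multirotor control for spherical target
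tracking: a bearing-angle approach,'' in \emph{European Control Conference},
2025, arXiv:2506.16870.

\bibitem{bhat}
S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global
stabilization of rotational motion and the unwinding phenomenon,''
\emph{Systems \& Control Letters}, vol.~39, no.~1, pp.~63--70, 2000.

\bibitem{lasalle}
J.~P. LaSalle, ``Some extensions of Liapunov's second method,''
\emph{IRE Trans. Circuit Theory}, vol.~7, no.~4, pp.~520--527, 1960.

\bibitem{kc}
I.~Karafyllis and A.~Chaillet, ``Lyapunov conditions for uniform asymptotic
output stability and a relaxation of Barb\u{a}lat's lemma,''
arXiv:2012.07607, 2020.

\bibitem{tomei}
P.~Tomei, ``Adaptive PD controller for robot manipulators,''
\emph{IEEE Trans. Robotics and Automation}, vol.~7, no.~4, pp.~565--570, 1991.

\bibitem{sl}
J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,''
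\emph{Int. J. Robotics Research}, vol.~6, no.~3, pp.~49--59, 1987.

\bibitem{kod}
D.~E. Koditschek, ``Adaptive techniques for mechanical systems,'' in
\emph{Fifth Yale Workshop on Applications of Adaptive Systems Theory}, 1987.

\end{thebibliography}
\end{document}
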